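# Client Sampling in Nonconvex Federated Learning: A Short Convergence Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Guo, Lin and Tang state two convergence theorems for nonconvex federated learning (FL) with unbiased client sampling. The first bounds the global gradient through the variance of the sampled updates. The second, their headline result, claims to remove client heterogeneity from the leading term. The second theorem is false as stated, and we refute it with a one-dimensional quadratic problem. We then give one short argument that proves the first theorem and a corrected second theorem. The correction adds a single term, which the counterexample shows to be necessary up to a constant factor. The argument consists of a triangle inequality for the client and an expansion of a square for the server. It needs no drift recursion and treats sampling with and without replacement together.

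## 1 Introduction

In federated averaging (McMahan et al., 2017), a server samples clients, lets each take several stochastic gradient steps, and combines their updates. Importance weights make the combination unbiased for the full-participation update. A convergence proof must control three errors: gradient noise, sampling error, and the drift of the local models.

L. Wang et al. (2022), called *the source* below, do this with a recursive drift lemma and three separate descent calculations. Their Theorem 4.1 leads to the gradient-norm sampling rule FedSRC-G. Their Theorem 4.5 and Corollary 4.7 lead to the diversity-based rule FedSRC-D.

It is simpler to sort the errors into two groups. Gradient noise and sampling error have mean zero, and drift is small in mean square. These two facts suffice, whatever the correlation between the groups.

### 1.1 Contributions

**What can and cannot be proved.** We do not prove the source's Theorem 4.5 as printed, because it is false. Our results are as follows.

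- We prove the source's first theorem over its whole step-size range, with an error term no larger than its own and an explicit constant $c\ge 1/4$ (Theorem 4.1). Remark 4.2 gives the exact comparison, including a necessary qualification for sampling without replacement.
- We refute the source's Theorem 4.5 and Corollary 4.7. The lower bound holds for every choice of sampling probabilities, including FedSRC-D (Proposition 4.4).
- We prove the second bound for the global gradient with one added term, keeping the source's other terms (Theorem 4.5). The form of FedSRC-D survives with one coefficient changed (Corollary 4.7).

## 2 Related Work

**Bounding local drift.** The source follows Karimireddy et al. (2020), Reddi et al. (2020) and Yang et al. (2021) in unrolling a recursion for the squared drift. The closest argument to ours is that of J. Wang et al. (2020), who bound the summed squared drift in terms of itself and rearrange. Morishita (2026, Lemma D.10) uses a related inequality for squared distances. We borrow the self-bounding idea but apply it to the largest root-mean-square error, as in the classical short-time estimate for differential equations.

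**Descent with inexact gradients.** Splitting an update into gradient, bias and noise is standard; see Ajalloeian and Stich (2020). Our version lets the bias be random and correlated with the noise. Assigning virtual runs to unsampled clients is also standard (Li et al., 2019).

**Client sampling in FL.** Norm-proportional sampling appears in Zhao and Zhang (2015) and Chen et al. (2020). Fraboni et al. (2021) analyze unbiased schemes through the covariances of their weights. Jhunjhunwala et al. (2022) isolate the partial-participation error in their upper bound, and this is the error missing from the source's second theorem. Z. Wang et al. (2026) treat uniform sampling under weaker noise and heterogeneity assumptions, which we do not cover. The published version of the source (L. Wang et al., 2023) still claims to remove the leading heterogeneity term, so our counterexample applies to that claim too.

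## 3 Preliminaries

**Notations.** There are $m$ clients, $n\le m$ draws per round, $K$ local steps and $T$ rounds. The local and server learning rates are $\eta_L$ and $\eta$, and $L$ is the smoothness constant. Put
$$
\gamma=\eta\eta_LK,\qquad \theta=L\gamma,\qquad h=L\eta_LK .
$$
We write $\mathbb E_t$ for expectation given the history before round $t$, and
$$
\overline{Y}=\frac1T\sum_{t=0}^{T-1}\mathbb E\,Y_t .
$$
Any bound on $\overline{\|\nabla f\|^2}$ also bounds $\min_{t<T}\mathbb E\|\nabla f(x_t)\|^2$. The source leaves the round index in its error terms implicit, and we read those terms as averages of this kind.

**Global objective formulation.** The objective is $f=\frac1m\sum_iF_i$. We assume $\Delta=f(x_0)-\inf f<\infty$.

**Algorithm description.** A *run* of client $i$ in round $t$ starts at $x^i_{t,0}=x_t$ and computes
$$
x^i_{t,k+1}=x^i_{t,k}-\eta_Lg^i_{t,k},\qquad u_i=\frac1K\sum_{k<K}g^i_{t,k},
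$$
where $g^i_{t,k}$ is a stochastic gradient at $x^i_{t,k}$. The server chooses positive probabilities $p_i$, which may change between rounds. It draws a multiset $S_t$ of size $n$ in which client $i$ occurs $np_i$ times in expectation, and sets
$$
x_{t+1}=x_t-\gamma v_t,\qquad v_t=\frac1n\sum_{i\in S_t}\frac{u_i}{mp_i}. \tag{1}
$$
This includes sampling with and without replacement. The source's two analyses implicitly use two orders of events.

- *Run-first* (its Appendix B). Every client makes one run, possibly virtual, before the draw. The $p_i$ may depend on these runs, as FedSRC-G requires. We allow $p_i=0$ when $u_i=0$, reading $0/0$ as $0$.
- *Draw-first* (its Appendix C). The $p_i$ depend only on the history, and each draw is followed by an independent run.

**Surrogate objective and update gap.** In the draw-first order, define as in the source
$$
\tilde f_t=\frac1n\sum_{i\in S_t}\frac{F_i}{mp_i},\qquad
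\chi_t^2=\mathbb E_t\|\nabla\tilde f_t(x_t)-\nabla f(x_t)\|^2,\qquad
\zeta_i=\|\nabla F_i(x_t)-\nabla f(x_t)\| .
$$
Unbiasedness gives
$$
\mathbb E_t\|\nabla\tilde f_t(x_t)\|^2=\|\nabla f(x_t)\|^2+\chi_t^2. \tag{2}
$$

## 4 Theoretical analysis

Section 4.2 treats the first theorem, and Section 4.3 refutes and repairs the second. Complete proofs are in the appendices.

### 4.1 Assumptions

We use the source's assumptions.

**Assumption 1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 2 (Local noise).** Given the past, $g^i_{t,k}$ has mean $\nabla F_i(x^i_{t,k})$ and variance at most $\sigma_i^2\le\sigma_L^2$. Different runs in a round are independent given the history.

**Assumption 3 (Dissimilarity).** For all $x$, $\frac1m\sum_i\|\nabla F_i(x)\|^2\le(A^2+1)\|\nabla f(x)\|^2+\sigma_G^2$.

**Assumption 4 (Gradient bound).** $\mathbb E\|g^i_{t,k}\|^2\le G^2$ for all $i,t,k$. Only Corollary 4.3 uses this.

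### 4.2 Convergence rate of the global objective

Let $u=\frac1m\sum_iu_i$, and let $V_t=\mathbb E_t\|v_t-u\|^2$ be the sampling variance.

**Theorem 4.1 (Convergence under unbiased sampling).** *Consider the run-first order under Assumptions 1–3, with $\theta\le1$ and $20h^2(A^2+1)\le1$. Then*
$$
c\,\overline{\|\nabla f\|^2}\le\frac{\Delta}{\gamma T}
+\frac52h^2\Big(\frac{\sigma_L^2}{K}+\sigma_G^2\Big)
+\frac{\theta\sigma_L^2}{2mK}+\frac\theta2\,\overline V, \tag{3}
$$
*where $c=\frac{5-2\theta}{8}-\frac52h^2(A^2+1)\ge\frac14$.*

**Remark 4.2 (Comparison with the source's Theorems 4.1 and B.1).** The source's proof requires $\theta\le1$ and $c_0:=\frac12-10h^2(A^2+1)>0$, which imply our conditions. It concludes that, for some constant $c>0$, the smallest expected squared gradient is at most $\frac1c\big(\frac{\Delta}{\gamma T}+\overline\Phi\big)$, where
$$
\Phi=\frac{5\eta_L^2KL^2}{2}(\sigma_L^2+4K\sigma_G^2)+\frac{\eta\eta_LL}{2m}\sigma_L^2+\frac{\eta\eta_LL}{2nK}\mathrm{Var},
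\qquad
\mathrm{Var}=K^2\,\mathbb E_t\sum_ip_i\Big\|\frac{u_i}{mp_i}-u\Big\|^2 .
$$

*With replacement.* Here $V_t=\mathrm{Var}/(nK^2)$, so (3) is this statement with $4K\sigma_G^2$ improved to $K\sigma_G^2$.

*Without replacement.* The same conclusion holds for every design whose variance is at most that of $n$ independent draws from $p$. Uniform sampling has this property. So do Sampford sampling (Gabler, 1981) and pivotal sampling (Chauvet and Ruiz-Gazen, 2016) with inclusion probabilities $np_i$. For an arbitrary design, Jensen's inequality gives $V_t\le\mathrm{Var}/K^2$, so the source's statement holds with $c/n$ in place of $c$. A loss of order $n$ is unavoidable in that generality (Appendix C.2).

*The constant.* The source takes an unspecified $c<c_0$. Ours is at least $c_0$ when $\theta\le\frac12$, and at least $\max\{\frac14,\frac34c_0\}$ throughout.

#### 4.2.1 Gradient-norm-based sampling

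**Corollary 4.3 (Rate of FedSRC-G).** *With replacement, $p_i\propto\|u_i\|$ minimizes $V_t$. Use these probabilities and the learning rates*
$$
\eta_L=\frac1{KL\sqrt T},\qquad \eta=\sqrt{Kn}, \tag{4}
$$
*with $T\ge\max\{Kn,\,20(A^2+1)\}$. Under Assumptions 1–4,*
$$
\overline{\|\nabla f\|^2}\le\frac{4L\Delta+2\sigma_L^2+2KG^2}{\sqrt{nKT}}+\frac{10(\sigma_L^2+K\sigma_G^2)}{KT}.
$$
*If also $\theta(A^2+1)\le n/8$, then Assumption 4 can be dropped and $G$ replaced by $\sigma_G$, at the cost of an absolute constant factor.*

### 4.3 Convergence rate in terms of gradient diversity

Define
$$
\tilde\Phi_t=\frac52h^2\sum_i\frac{\sigma_i^2/K+4\zeta_i^2}{m^2p_i}+\frac{\theta}{2nK}\sum_i\frac{\sigma_i^2}{m^2p_i}.
$$
This is the source's $\tilde\Phi$ for sampling with replacement. Its version without replacement multiplies the first term by $m/n\ge1$. The source's Theorem 4.5 and Corollary 4.7 claim that
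$$
\frac1c\Big(\frac{\Delta}{\gamma T}+\overline{\tilde\Phi}\Big) \tag{5}
$$
bounds $\min_t\mathbb E\|\nabla\tilde f_t(x_t)\|^2$ and $\min_t\mathbb E\|\nabla f(x_t)\|^2$, respectively.

**Proposition 4.4 (Lower bound for all sampling probabilities).** *Let $m$ be even and $F_i(x)=\frac12(x-a_i)^2$ on $\mathbb R$, with $a_i=1$ for half the clients and $a_i=-1$ for the rest. Let the gradient noises be independent and uniform on $\{-\sigma,\sigma\}$. Suppose $h\le1$ and $\theta\le\frac12$. For sampling with replacement, in either order and with any rule for choosing $p$,*
$$
\mathbb E|f'(x_t)|^2\ge\min\Big\{x_0^2,\ \frac{\theta}{4n}\Big\}\qquad\text{for all }t. \tag{6}
$$

**Both claims fail.** The example satisfies Assumptions 1–3 with $L=\sigma_G=1$, $\sigma_i=\sigma$ and any $A$. All $\zeta_i$ equal $1$, so FedSRC-D samples uniformly. With the source's learning rates (4), expression (5) equals
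$$
\frac{x_0^2+\sigma^2}{2c\sqrt{nKT}}+O(1/T).
$$

- *Surrogate gradient.* Here $\chi_t^2=1/n$. By (2), $\mathbb E|\tilde f_t'(x_t)|^2\ge1/n$ in every round, whereas (5) tends to zero.
- *Global gradient.* Given any $c>0$, fix $x_0,\sigma>0$ with $x_0^2+\sigma^2<cK/2$. For large $T$, the right side of (6) is $K/(4\sqrt{nKT})$, which exceeds (5).

Taking $n=1$ refutes the versions without replacement as well. One extra term repairs the bound.

**Theorem 4.5 (Corrected diversity bound).** *Consider the draw-first order under Assumptions 1 and 2, with or without replacement. Suppose $\sum_i\frac1{m^2p_i}\le P$ in every round, $\theta\le1$ and $20h^2P\le1$. Then*
$$
\tilde c\,\overline{\|\nabla f\|^2}\le\frac{\Delta}{\gamma T}+\overline{\tilde\Phi}+\frac\theta2\,\overline{\chi^2}, \tag{7}
$$
*where $\tilde c=\frac{5-2\theta}8-\frac{10}3h^2P\ge\frac5{24}$.*

**Remark 4.6.** These step-size conditions follow from those in the source's Appendix C. In the example with uniform sampling, the added term is $\theta/(2n)$, so (6) matches it up to an absolute constant. By (2), the corresponding bound for the surrogate gradient is the bound for the global gradient plus $\overline{\chi^2}$.

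#### 4.3.1 Diversity-based sampling

**Corollary 4.7 (Corrected FedSRC-D).** *In Theorem 4.5, sample with replacement and suppose $\theta P\le n/12$. Then*
$$
\frac18\,\overline{\|\nabla f\|^2}\le\frac{\Delta}{\gamma T}+\frac{L\eta_L}{2}\,\overline Q,
\qquad Q_t=\sum_i\frac{\alpha_1\zeta_i^2+\alpha_2\sigma_i^2}{m^2p_i},
$$
*where $\alpha_1=20K^2L\eta_L+2K\eta/n$ and $\alpha_2=5KL\eta_L+\eta/n$. In each round, $Q_t$ is minimized by $p_i\propto\sqrt{\alpha_1\zeta_i^2+\alpha_2\sigma_i^2}$.*

The only change to the source's rule is the summand $2K\eta/n$ in $\alpha_1$. The minimizer need not respect a prescribed $P$. Averaging it with the uniform distribution, a defensive mixture (Hesterberg, 1995), allows $P=2$ and at most doubles $Q_t$.

## 5 Discussion on the two proofs

**What the short proof removes.**

- *The drift recursion.* Taking root-mean-square norms gives the scalar inequality $D\le h(R_i+D)$ directly. Nothing is unrolled, and there is no double sum of squared drifts to rearrange.
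- *The cancellation between descent terms.* The usual proof bounds the linear and quadratic terms separately and carries a negative squared sum of local gradients from one to the other. Expanding around $\nabla f(x_t)$ never produces that sum.
- *The sampling analysis of drifted gradients.* Z. Wang et al. (2026, Lemmas 3 and 7), for example, compute and then bound the sampling variance of gradients along local trajectories. In Theorem 4.5 the sampling error is measured at $x_t$, and Jensen's inequality handles the drift for every design.

**Where the source's argument breaks.** Its Appendix C applies smoothness to $\tilde f_t$ and then telescopes. The function $\tilde f_t$ changes each round, and $x_{t+1}$ depends on the same draw as $\tilde f_t$. Thus $\mathbb E\tilde f_t(x_{t+1})$ need not equal $\mathbb Ef(x_{t+1})$, and the sum does not telescope.

Separately, its equations (34) and (52) treat gradient noise as orthogonal to gradients at later local iterates, although those iterates depend on the noise. Lemma A.2 needs no such orthogonality.

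## References

Ajalloeian, A. and Stich, S. U. (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.

Chauvet, G. and Ruiz-Gazen, A. (2016). A comparison of pivotal sampling and unequal probability sampling with replacement. arXiv:1609.02688.

Chen, W., Horváth, S., and Richtárik, P. (2020). Optimal client sampling for federated learning. arXiv:2010.13723.

Fraboni, Y., Vidal, R., Kameni, L., and Lorenzi, M. (2021). A general theory for client sampling in federated learning. arXiv:2107.12211.

Gabler, S. (1981). A comparison of Sampford's sampling procedure versus unequal probability sampling with replacement. *Biometrika*, 68.

Hesterberg, T. (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 37.

Jhunjhunwala, D., Sharma, P., Nagarkatti, A., and Joshi, G. (2022). FedVARP: Tackling the variance due to partial client participation in federated learning. arXiv:2207.14130.

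Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S., Stich, S., and Suresh, A. T. (2020). SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*.

Li, X., Huang, K., Yang, W., Wang, S., and Zhang, Z. (2019). On the convergence of FedAvg on non-IID data. arXiv:1907.02189.

McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. (2017). Communication-efficient learning of deep networks from decentralized data. *AISTATS*.

Morishita, G. (2026). Who trains matters: Federated learning under enrollment and participation selection biases. arXiv:2604.26604.

Reddi, S., et al. (2020). Adaptive federated optimization. arXiv:2003.00295.

Wang, J., Liu, Q., Liang, H., Joshi, G., and Poor, H. V. (2020). Tackling the objective inconsistency problem in heterogeneous federated optimization. arXiv:2007.07481.

Wang, L., Guo, Y., Lin, T., and Tang, X. (2022). Client selection in nonconvex federated learning: Improved convergence analysis for optimal unbiased sampling strategy. Early version of arXiv:2205.13925.

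Wang, L., Guo, Y., Lin, T., and Tang, X. (2023). DELTA: Diverse client sampling for fasting federated learning. *NeurIPS*.

Wang, Z., Huang, K., Johansson, K. H., and Pu, S. (2026). On federated averaging with partial participation under a general variance condition. arXiv:2611.14239.

Yang, H., Fang, M., and Liu, J. (2021). Achieving linear speedup with partial worker participation in non-IID federated learning. arXiv:2101.11203.

Zhao, P. and Zhang, T. (2015). Stochastic optimization with importance sampling for regularized loss minimization. *ICML*.

## A Techniques

We may assume that the right side of the bound being proved is finite. Lipschitz gradients grow at most linearly, so all iterates then have finite second moments by induction.

For one run of client $i$, put
$$
e_k=g^i_{t,k}-\nabla F_i(x^i_{t,k}),\qquad d_k=\nabla F_i(x^i_{t,k})-\nabla F_i(x_t).
$$
Let $\varepsilon_i$ and $\beta_i$ be the averages of $e_k$ and $d_k$ over $k<K$. The $e_k$ are martingale differences, so
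$$
u_i=\nabla F_i(x_t)+\varepsilon_i+\beta_i,\qquad \mathbb E_t\varepsilon_i=0,\qquad \mathbb E_t\|\varepsilon_i\|^2\le\sigma_i^2/K. \tag{8}
$$
Write $R_i^2=\|\nabla F_i(x_t)\|^2+\sigma_i^2/K$ and $|Y|_2=(\mathbb E_t\|Y\|^2)^{1/2}$.

**Lemma A.1 (Client).** *If $20h^2\le1$, then $|\beta_i|_2^2\le\big(\frac{h}{1-h}\big)^2R_i^2\le\frac53h^2R_i^2$.*

*Proof.* Let $D=\max_{k<K}|d_k|_2$. We have
$$
\frac{x_t-x^i_{t,k}}{\eta_L}=\Big(k\nabla F_i(x_t)+\sum_{j<k}e_j\Big)+\sum_{j<k}d_j .
$$
The bracket has mean square at most $k^2\|\nabla F_i(x_t)\|^2+k\sigma_i^2\le K^2R_i^2$. Smoothness and the triangle inequality for $|\cdot|_2$ therefore give
$$
D\le h(R_i+D).
$$
Hence $|\beta_i|_2\le D\le hR_i/(1-h)$. Finally $h<\frac9{40}$, so $(1-h)^2>\frac35$. ∎

**Lemma A.2 (Server).** *Suppose $\theta\le1$ and $v_t=\nabla f(x_t)+z_t+b_t$ with $\mathbb E_tz_t=0$. Then*
$$
\frac{5-2\theta}{8}\,\overline{\|\nabla f\|^2}\le\frac{\Delta}{\gamma T}+\frac\theta2\,\overline{\|z\|^2}+\frac32\,\overline{\|b\|^2}.
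$$

*Proof.* Put $a=\nabla f(x_t)$. By smoothness,
$$
\begin{aligned}
\frac2\gamma\big(f(x_t)-f(x_{t+1})\big)&\ge2\langle a,v_t\rangle-\theta\|v_t\|^2\\
&=(2-\theta)\|a\|^2+2(1-\theta)\langle a,z_t+b_t\rangle-\theta\|z_t+b_t\|^2 .
\end{aligned}
$$
The term $\langle a,z_t\rangle$ has mean zero. Apply $2|\langle y,b_t\rangle|\le\frac13\|y\|^2+3\|b_t\|^2$ with $y=a$ and with $y=z_t$. Taking expectations and averaging over $t$ gives
$$
\frac{2\Delta}{\gamma T}\ge\frac{5-2\theta}{3}\,\overline{\|\nabla f\|^2}-\frac{4\theta}3\,\overline{\|z\|^2}-(3+\theta)\,\overline{\|b\|^2}.
$$
Multiply by $\frac38$ and use $\theta\le1$. ∎

## B Proof of Theorem 4.1

By (8), $v_t=\nabla f(x_t)+z_t+b_t$ with
$$
z_t=(v_t-u)+\frac1m\sum_i\varepsilon_i,\qquad b_t=\frac1m\sum_i\beta_i .
$$
Given all the runs, $v_t-u$ has mean zero. The $\varepsilon_i$ are independent and centered. Hence $\mathbb E_tz_t=0$ and
$$
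\mathbb E_t\|z_t\|^2\le V_t+\frac{\sigma_L^2}{mK}.
$$
Jensen's inequality, Lemma A.1 and Assumption 3 give
$$
\mathbb E_t\|b_t\|^2\le\frac53h^2\Big((A^2+1)\|\nabla f(x_t)\|^2+\sigma_G^2+\frac{\sigma_L^2}K\Big).
$$
Insert both bounds in Lemma A.2 and move the gradient term to the left. This is (3), with $c\ge\frac38-\frac18$. ∎

## C Proofs of Theorem 4.5 and Proposition 4.4

### C.1 The corrected bound

By (8), $v_t=\nabla f(x_t)+z_t+b_t$ with
$$
z_t=\nabla\tilde f_t(x_t)-\nabla f(x_t)+\frac1n\sum_{i\in S_t}\frac{\varepsilon_i}{mp_i},\qquad
b_t=\frac1n\sum_{i\in S_t}\frac{\beta_i}{mp_i}.
$$
Given $S_t$, the $n$ noise terms are independent and centered. Client $i$ occurs $np_i$ times in expectation. Hence $\mathbb E_tz_t=0$ and
$$
\mathbb E_t\|z_t\|^2\le\chi_t^2+\frac1{nK}\sum_i\frac{\sigma_i^2}{m^2p_i}.
$$
Cauchy–Schwarz gives $P\ge1$, so Lemma A.1 applies. With Jensen's inequality and $\|\nabla F_i(x_t)\|^2\le\frac43\|\nabla f(x_t)\|^2+4\zeta_i^2$, it yields
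$$
\mathbb E_t\|b_t\|^2\le\frac53h^2\sum_i\frac{R_i^2}{m^2p_i}
\le\frac53h^2\Big(\frac43P\|\nabla f(x_t)\|^2+\sum_i\frac{\sigma_i^2/K+4\zeta_i^2}{m^2p_i}\Big).
$$
Lemma A.2 now gives (7), with $\tilde c\ge\frac38-\frac16$. ∎

### C.2 The lower bound

We adapt the familiar noise-floor calculation for constant-step SGD to arbitrary $p$. In the example, $f'(x)=x$.

Let $r=1-(1-\eta_L)^K$, so that $h-h^2/2\le r\le h$. The local dynamics are linear, so a run of client $i$ ends at $x_t-ry_i$ with $\mathbb E_ty_i=x_t-a_i$. Thus
$$
x_{t+1}=x_t-\rho w,\qquad \rho=\eta r\in[\theta/2,\theta],\qquad w=\frac1n\sum_{i\in S_t}\frac{y_i}{mp_i},\qquad \mathbb E_tw=x_t .
$$
The $n$ terms of $w$ are i.i.d. given the history, together with the runs in the run-first order. Their cross moments are therefore nonnegative. Dropping them and applying Cauchy–Schwarz and Jensen's inequality gives
$$
n\,\mathbb E_tw^2\ge\mathbb E_t\sum_i\frac{y_i^2}{m^2p_i}\ge\mathbb E_t\Big(\frac1m\sum_i|y_i|\Big)^2\ge\Big(\frac{|x_t-1|+|x_t+1|}2\Big)^2\ge1 .
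$$
Consequently
$$
\mathbb Ex_{t+1}^2\ge(1-2\rho)\,\mathbb Ex_t^2+2\rho\cdot\frac{\rho}{2n}.
$$
Since $2\rho\le1$, the right side is a convex combination. Induction gives $\mathbb Ex_t^2\ge\min\{x_0^2,\rho/(2n)\}$, which implies (6). ∎

**The factor $n$ in Remark 4.2.** In the same example, take $m=2n$ and $x_0=\sigma=1$. Let a fair coin select either all clients with $a_i=1$ or all clients with $a_i=-1$. This is sampling without replacement with $p_i=1/m$. Now $\mathbb E_tw^2\ge1$, and the same induction gives $\mathbb Ex_t^2\ge\theta/4$.

On the other hand, $\mathrm{Var}/K^2\le1+\sigma^2/K\le2$. Under (4), it follows that $\Delta/(\gamma T)+\overline\Phi=O(\theta/n+1/T)$. Letting $T\to\infty$ shows that the source's constant must be $O(1/n)$ for this design.

## D Proof of the optimal sampling probabilities

For $s_i\ge0$, Cauchy–Schwarz gives
$$
\sum_i\frac{s_i^2}{p_i}\ge\Big(\sum_is_i\Big)^2,\qquad\text{with equality when }p_i\propto s_i. \tag{9}
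$$
If all $s_i$ vanish, any $p$ is optimal.

### D.1 Proof of Corollary 4.3

With replacement,
$$
nV_t=\mathbb E_t\Big[\sum_i\frac{\|u_i\|^2}{m^2p_i}-\|u\|^2\Big].
$$
By (9), $p_i\propto\|u_i\|$ minimizes this. Comparison with uniform probabilities then gives $nV_t\le\frac1m\sum_i|u_i|_2^2$. Under Assumption 4, $\overline V\le G^2/n$. Substitute this in (3), with $h^2=1/T$, $\theta=\sqrt{Kn/T}$, $c\ge\frac14$ and $n\le m$.

Without Assumption 4, (8) and Lemma A.1 give $|u_i|_2\le R_i/(1-h)$, so
$$
\frac\theta2V_t\le\frac{5\theta}{6n}\Big((A^2+1)\|\nabla f(x_t)\|^2+\sigma_G^2+\frac{\sigma_L^2}{K}\Big).
$$
If $\theta(A^2+1)\le n/8$, the coefficient of $\|\nabla f(x_t)\|^2$ is less than $\frac18$. Moving that term to the left of (3) proves the last claim. ∎

### D.2 Proof of Corollary 4.7

With replacement,
$$
\frac\theta2\chi_t^2\le\frac\theta{2n}\sum_i\frac{\|\nabla F_i(x_t)\|^2}{m^2p_i}
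\le\frac{\theta P}{n}\|\nabla f(x_t)\|^2+\frac\theta n\sum_i\frac{\zeta_i^2}{m^2p_i}.
$$
Insert this in (7). The coefficient on the left remains at least $\frac5{24}-\frac1{12}=\frac18$, and
$$
\tilde\Phi_t+\frac\theta n\sum_i\frac{\zeta_i^2}{m^2p_i}=\frac{L\eta_L}{2}\,Q_t .
$$
The minimizer of $Q_t$ follows from (9). ∎
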